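\documentclass[letterpaper,conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Cpdf}{C_{\mathrm{pdf}}}
\newcommand{\ket}[1]{|#1\rangle}

\begin{document}
\title{Superadditivity of partial decode-forward\\ for quantum relay channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a partial decode-forward code, a Relay recovers a portion of the Source's
message and passes it on to the Destination. Savov, Wilde and Vu found a
single-letter rate that such codes achieve on relay channels with classical
inputs and quantum outputs. If the outputs are classical too, no code of this
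kind does better. We show that with quantum outputs these codes can gain at most
a factor of two, and at most one bit for each qubit that the Relay receives, and
that both limits can be approached at once. Our channels are built from random
states and have large alphabets. The Relay receives $w$ qudits, whose dimension
$d$ is a large power of two. For every $w$ and every $k\le d/(\log d)^7$, the
formula applied to $k$ channel uses at a time equals
$w\,(\log d+\frac1k\log k!+O(1/\log d))$ bits per use. Thus two letters already
beat one by an unbounded number of bits. For $w=1$, partial decode-forward codes
also nearly double the single-letter measure-forward and assist-forward rates.
\end{abstract}

\section{Introduction}

Suppose that a Source splits its message in two. A Relay decodes the first part
and forwards it, while the Destination recovers the second part from the
Source's own signal. The two parts compete, because the second part is noise to
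the Relay. If the Relay and the Destination learn about equally much from every
distribution of input letters, one expects every bit given to one of them to be
taken from the other. Splitting the message should then be pointless.

In classical information theory this expectation is correct. The strategy is the
partial decode-forward scheme of Cover and El Gamal \cite{CEG}, which is optimal
for semideterministic channels \cite{EGA}. Its rate has a single-letter formula,
and the telescoping identity of \cite{CK} shows that correlating several input
letters does not increase it. Not every classical inner bound has this property:
Marton's bound for broadcast channels does not \cite{HLL}.

Savov, Wilde and Vu \cite{SWV} proved that the same formula is achievable when
the outputs are quantum. Ding, Gharibyan, Hayden and Walter \cite{DGHW} derived
several relay schemes from a multiparty packing lemma. Pereg \cite{Pereg}
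extended the formula to quantum inputs and added two other bounds, called
measure-forward and assist-forward. We know of no earlier determination of how
far the formula of \cite{SWV} can lie below the best rate of the codes defined
there.

The closest results concern wiretap channels. Building on the repetition codes
of Smith, Renes and Smolin \cite{SRS}, Tikku, Berta and Renes \cite{TBR} showed
that private information is non-additive with a classical input and only one
quantum output; see also \cite{HS} on the multi-letter private information of
classical-quantum channels. The examples in \cite{TBR} move noise thresholds by
a few thousandths. Extensive violations \cite{SS}, and violations that persist
for many channel uses \cite{ES}, are known for the private information of
channels with quantum inputs.

In this paper, we determine the largest possible gain of partial decode-forward
codes over the single-letter formula. Our codes use repetition, as in
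\cite{SRS,TBR}. Most of the work goes into a converse, which shows that on our
channels no other way of correlating $k$ letters is appreciably better. This
lets us evaluate the $k$-letter formula, up to a small error, from $k=1$ until
it is close to the capacity.

Section~\ref{sec:results} contains the statements and Section~\ref{sec:prelim}
the tools. Sections~\ref{sec:ach} and~\ref{sec:conv} prove the two halves of the
main theorem, and Section~\ref{sec:disc} lists what remains open.

\section{Results}\label{sec:results}

A classical-quantum relay channel assigns a state $\rho_{x,x_1}^{B_1B}$ to each
Source letter $x$ and Relay letter $x_1$. The Relay receives $B_1$ and the
Destination receives $B$. All alphabets and dimensions are finite. The
\emph{$k$-letter partial decode-forward rate} is
\begin{equation}\label{eq:Rk}
R_k\equiv\frac1k\sup_{p(u,x^k,x_1^k)}\min\Big\{I(X^kX_1^k;B^k),\;
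I(U;B_1^k|X_1^k)+I(X^k;B^k|UX_1^k)\Big\},
\end{equation}
where $U$ is a classical variable with any finite alphabet. Theorem~1 of
\cite{SWV} states that partial decode-forward codes achieve every rate below
$R_1$. Let $\Cpdf$ be the supremum of the rates that such codes achieve
(Definition~\ref{def:code}). Let $C\ge\Cpdf$ be the capacity with an arbitrary
causal Relay.

The first theorem limits any improvement within this class of codes. Its proof
uses standard arguments and is given in the Appendix.

\begin{theorem}[Limits on partial decode-forward]\label{thm:limit}
Every classical-quantum relay channel satisfies $\Cpdf=\sup_kR_k$ and
\begin{equation}\label{eq:limit}
R_1\le R_k\le R_1+\Big(1-\frac1k\Big)\min\{R_1,\ \log\dim B_1\}.
\end{equation}
In particular, $\Cpdf\le 2R_1$ and $\Cpdf\le R_1+\log\dim B_1$. If both outputs
are classical, then $\Cpdf=R_1$.
\end{theorem}

Our main result is the following family of examples.

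\begin{theorem}[Superadditivity]\label{thm:main}
There are absolute constants $c$ and $\lambda_0$ with the following property.
Let $\lambda\ge\lambda_0$ and $w\ge1$ be integers, and put $d=2^\lambda$ and
$N=w\lambda$. There is a relay channel, with $\log\dim B_1=N$ and a classical
output $B$, for which $C\le2N$ and
\begin{equation}\label{eq:main}
\Big|R_k-N-\frac wk\log k!\Big|\le\frac{cw}{\lambda}
\qquad\text{for all }1\le k\le d/\lambda^7 .
\end{equation}
If $w=1$, the channel also satisfies $I(X;BY_1|X_1)\le N+6$ for all independent
inputs $X,X_1$ and every measurement of a single output $B_1$, where $Y_1$
denotes the outcome.
\end{theorem}

Equation~\eqref{eq:main} gives $R_2-R_1\ge w(\frac12-2c/\lambda)$. For a fixed
large $\lambda$, this gap grows linearly in $w$, as do the logarithms of the
alphabet sizes in our construction. Taking $k=\lfloor d/\lambda^7\rfloor$ and
using $k!\ge(k/e)^k$ gives
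\[
R_1=N+O(w/\lambda),\qquad 2N-O(w\log\lambda)\le\Cpdf\le C\le2N .
\]
So these codes nearly reach the capacity, and the single-letter formula gives
about half of it. The number of letters required depends on the accuracy but not
on the rate:

\begin{corollary}\label{cor}
For every sufficiently large $k$, there are channels with arbitrarily large
$N=\log\dim B_1$ such that
\[
R_1\le(1+\delta_k)N,\qquad R_k\ge(2-\delta_k)N,\qquad
\delta_k=O\Big(\frac{\log\log k}{\log k}\Big).
\]
Hence neither the factor $2$ nor the coefficient of $\log\dim B_1$ in the bounds
on $\Cpdf$ in Theorem~\ref{thm:limit} can be lowered.
\end{corollary}

\begin{IEEEproof}
Take $\lambda=\lceil\log k+8\log\log k\rceil$, so that $k\le2^\lambda/\lambda^7$
for large $k$. Apply \eqref{eq:main} with any $w$, and use $k!\ge(k/e)^k$.
\end{IEEEproof}

The last part of Theorem~\ref{thm:main} gives a comparison with the other bounds
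of \cite{Pereg}. By data processing, the measure-forward rate
\cite[Eq.~(26)]{Pereg} is at most the largest value of $I(X;BY_1|X_1)$. The
assist-forward rate \cite[Eq.~(34)]{Pereg} is at most $\log\dim B_1$. For $w=1$,
both single-letter rates are therefore at most $N+6$, whereas
$\Cpdf=2N-O(\log N)$.

The construction works as follows. The Source sends a long string $z$ to the
Destination through an erasure channel. The Relay receives a random quantum
fingerprint of $z$ (cf.~\cite{BCWW}), rotated by a unitary that the Source
chooses. When $z$ is unknown, one fingerprint is almost maximally mixed, and it
hides the rotation. But $k$ copies of a fingerprint lie in a symmetric subspace,
which leaves about $w\log k!$ bits for the rotations to carry. If the
fingerprint were a classical hash, the Source could make room in a single letter
by using only strings with the same hash value. Our converse shows that random
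quantum fingerprints allow nothing comparable.

\section{Preliminaries}\label{sec:prelim}

Logarithms are in base two, and $h$ is the binary entropy. We write $X[i]$ for
the $i$th letter of $X^k$, and likewise for other systems. All constants in
$O(\cdot)$ are absolute, and ``large $\lambda$'' means larger than an absolute
constant.

\subsubsection{Quantum systems}

We use the standard properties of the von Neumann entropy $H$ \cite{Wilde}.
Among them are the inequality $H(\sigma)\ge-\log\Tr\sigma^2$ and the fact that
discarding part of a separable state cannot increase its entropy. We also use
Schumacher's theorem: there are projectors $\Pi_r$ of rank
$2^{rH(\sigma)+o(r)}$ with $\Tr\Pi_r\sigma^{\otimes r}\to1$, and any projectors
with this limit have rank at least $2^{rH(\sigma)-o(r)}$.

For a tuple $\psi=(\psi_1,\dots,\psi_n)$ of unit vectors in $\CC^d$, $d\ge2$,
let $\ket\psi$ be their tensor product and $\hat\psi$ the projector onto it. The
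next lemma says that a small change in each factor has a small effect on the
entropy per qudit. It is a weak form of the Wasserstein continuity of entropy
\cite{PW,DPT}. We prove it by blowing up a subspace, as in \cite{OW}.

\begin{lemma}\label{lem:cont}
Let $0<\theta\le1/6$. Let $\psi$ and $\phi$ be jointly distributed $n$-tuples
that always satisfy $\sum_a\|\psi_a-\phi_a\|\le\theta n$. Then
\[
H(\EE\hat\phi)\le H(\EE\hat\psi)+n\,[\,h(3\theta)+6\theta\log d\,].
\]
\end{lemma}

\begin{IEEEproof}
Concatenate $r$ independent copies of the pair to obtain tuples $\Psi,\Phi$ of
length $M=nr$. For each $a$, choose a plane containing $\Psi_a$ and $\Phi_a$.
Let $V_a$ be an element of $SU(2)$ on this plane that maps $\Psi_a$ to $\Phi_a$,
extended by the identity. On the plane, $(V_a-I)^\dagger(V_a-I)$ is a scalar, so
$\|V_a-I\|=\|\Psi_a-\Phi_a\|\equiv\delta_a$.

Expand $V=\bigotimes_a(I+(V_a-I))$ as $V'+V''$, where $V'$ collects the terms
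with at most $3\theta M$ factors of the form $V_a-I$. Then
\[
\|V''\|\le3^{-3\theta M}\prod_a(1+3\delta_a)\le(e/3)^{3\theta M}.
\]
Let $\Pi$ be a Schumacher projector for $(\EE\hat\psi)^{\otimes r}$. Let $\Pi'$
project onto the span of all vectors $Ov$, where $v$ is in the range of $\Pi$
and $O$ acts on at most $3\theta M$ qudits. This projector is not random, and
\[
\operatorname{rank}\Pi'\le2^{Mh(3\theta)}\,d^{6\theta M}\operatorname{rank}\Pi .
\]
Since $\ket\Phi=V'\Pi\ket\Psi+V''\Pi\ket\Psi+V(I-\Pi)\ket\Psi$, we have
\[
\|(I-\Pi')\ket\Phi\|\le(e/3)^{3\theta M}+\|(I-\Pi)\ket\Psi\|.
\]
The right side tends to zero in mean square as $r\to\infty$. Hence
$\Tr\Pi'(\EE\hat\phi)^{\otimes r}\to1$, and the rank bound proves the lemma.
\end{IEEEproof}

\medskip
\subsubsection{Random product states}

Let $\Omega$ be the set of $w$-tuples of unit vectors in $\CC^d$. Give it the
uniform probability measure $\mu$ and the distance defined by
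$\|\psi-\phi\|^2=\sum_a\|\psi_a-\phi_a\|^2$. The vectors $\ket\psi^{\otimes j}$
span a tensor product of $w$ symmetric subspaces. If $P_j$ is the projector onto
this span, then
\begin{equation}\label{eq:sym}
\int\hat\psi^{\otimes j}\,d\mu=\frac{P_j}{D_j},\qquad
D_j\equiv\Tr P_j=\binom{d+j-1}{j}^{w},\qquad
\frac{d^j}{j!}\le D_j^{1/w}\le\frac{(d+j)^j}{j!}.
\end{equation}

\begin{lemma}[Concentration \cite{Ledoux}]\label{lem:conc}
For a nonempty closed set $\cG\subseteq\Omega$ and $u>0$,
\[
\mu(\cG)\;\mu\{\psi:\operatorname{dist}(\psi,\cG)>u\}\le e^{-du^2/4}.
\]
\end{lemma}

\begin{IEEEproof}
The space $\Omega$ has Ricci curvature $2d-2\ge d$. Every $1$-Lipschitz function
$F$ on it therefore satisfies $\EE e^{\gamma(F-\EE F)}\le e^{\gamma^2/(2d)}$ for
all real $\gamma$ \cite{Ledoux}. Take $F=\operatorname{dist}(\cdot,\cG)$ and
$\gamma=du/2$. The product in the lemma is at most
$e^{-\gamma u}\,\EE e^{-\gamma F}\,\EE e^{\gamma F}\le e^{-\gamma u+\gamma^2/d}$.
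\end{IEEEproof}

\medskip
\subsubsection{Partial decode-forward codes}

We use the codes of \cite{SWV}, except that the Destination may measure all of
the blocks together.

\begin{definition}\label{def:code}
A partial decode-forward code has $b$ blocks of length $n$ and independent
uniform messages $M_j\in\mathcal M_j$ and $L_j\in\mathcal L_j$, for
$1\le j\le b$. Message sets may be singletons, and $L_0=\hat L_0$ is a constant.
In block $j$, the Source's codeword is a function of $(M_j,L_j,L_{j-1})$, and
the Relay's codeword is a function of its estimate $\hat L_{j-1}$. The Relay
obtains $\hat L_j$ by a measurement on its outputs from block $j$, which may
depend on $\hat L_{j-1}$. The Destination measures its outputs to estimate all
of the messages. An error occurs if any estimate at either receiver is wrong.
\end{definition}

The rate of the code is $\frac1{nb}\sum_j\log(|\mathcal M_j||\mathcal L_j|)$. A
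rate is achievable by such codes if it is a limit of rates of codes whose error
probability tends to zero.

\section{Achievability proof}\label{sec:ach}

In this section, we define the channel and prove the lower bound in
\eqref{eq:main}. Set
\[
\theta=\lambda^{-2},\qquad K=\lfloor d/\lambda^7\rfloor,\qquad
\Delta=2^{NK},\qquad s=\Big\lfloor\frac{wd}{16\lambda^4}\Big\rfloor,\qquad
t=\frac Ns .
\]
For large $\lambda$, we have $K\ge2$ and $t\le32\lambda^5/d<1$. Consequently,
\begin{equation}\label{eq:param}
Kt\le32/\lambda^2,\qquad t\log\Delta\le32w/\lambda .
\end{equation}

\textbf{Channel construction}.
Fix a point $\psi^z\in\Omega$ for each $z\in\{0,1\}^s$. This section applies to
any choice of the points, and we make a particular choice in
Section~\ref{sec:conv}. Let $\{W_g\}$ be the $d^{2w}$ tensor products of
Heisenberg--Weyl operators on $w$ qudits. They act factor by factor on $\Omega$,
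preserving distance and measure. Conjugation by a uniformly random $W_g$ makes
any state maximally mixed.

A Source letter is a pair $x=(g,z)$, and we put $\psi^x=W_g\psi^z$. A Relay
letter is a string $x_1\in\{0,1\}^N$. The outputs are as follows:
\begin{itemize}
\item The Relay receives the pure state $\ket{\psi^x}$.
\item The Destination receives $B=(Y,x_1)$, where $Y=z$ with probability $t$,
and $Y$ is an erasure symbol otherwise.
\end{itemize}
The link to $Y$ has capacity $ts=N$ and does not depend on the Relay. Any code
of length $n$ with message $M$ thus has
$I(M;B^n)\le I(M;Y^n)+H(X_1^n)\le2nN$. Fano's inequality gives $C\le2N$.

\medskip
\textbf{Input distribution}.
Let $k\le K$. Choose $U=(G[1],\dots,G[k])$, a single string $Z$, and $X_1^k$,
all uniformly and independently. The Source's letters are $X[i]=(G[i],Z)$, so
the same $Z$ appears in every position.

\medskip
\textbf{Information at the Relay}.
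The rotations are independent, so $H(B_1^k)=kN$. Given $U$, the state of $B_1^k$
is a rotation of a state supported on the range of $P_k$. By \eqref{eq:sym},
\begin{equation}\label{eq:relay}
I(U;B_1^k|X_1^k)\ge kN-\log D_k\ge w\log k!-kw\log(1+k/d).
\end{equation}

\textbf{Information at the Destination}.
The Destination learns $Z$ unless all $k$ copies are erased. By
\eqref{eq:param},
\begin{equation}\label{eq:dest}
I(X^k;B^k|UX_1^k)=I(Z;Y^k)=s\big(1-(1-t)^k\big)\ge kN(1-kt)
\ge kN-\frac{32kw}{\lambda}.
\end{equation}
The first term of the minimum in \eqref{eq:Rk} equals $kN+I(Z;Y^k)$, so it is at
least the second. Adding \eqref{eq:relay} and \eqref{eq:dest}, and using
$k/d\le\lambda^{-7}$, we obtain
\[
R_k\ge N+\frac wk\log k!-O(w/\lambda).
\]

\section{Converse proof}\label{sec:conv}

We now choose the points $\psi^z$ and prove the upper bound in \eqref{eq:main}.
Call $\psi,\phi\in\Omega$ \emph{close} if $\|\psi-\phi\|^2\le\theta^2w$. By the
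Cauchy--Schwarz inequality, close points satisfy
$\sum_a\|\psi_a-\phi_a\|\le\theta w$. The analysis shows that:
\begin{itemize}
\item If a Source letter has no likely value, its state is close to a random
state whose first $K$ moments are nearly dominated by those of $\mu$.
\item Any $j\le K$ such letters, however they are correlated, give the Relay an
entropy of nearly $\log D_j$ or more.
\item The likely values of a letter carry almost no information to the
Destination.
\end{itemize}

\textbf{Choice of the states}.
We combine concentration with a net argument, in the manner of \cite{HLSW}. The
system $B_1^K$ has dimension $\Delta$. By the usual volume bound, its density
operators have a $(\theta/\Delta)$-net in operator norm, consisting of at most
$(3\Delta/\theta)^{\Delta^2}$ density operators. For each $\tau$ in the net,
define the \emph{test set}
\[
\cG_\tau\equiv\Big\{\phi\in\Omega:\
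\Tr\tau\hat\phi^{\otimes K}\le\frac1{(1-\theta)D_K}\Big\}.
\]
By \eqref{eq:sym}, the trace has mean at most $1/D_K$. Markov's inequality gives
$\mu(\cG_\tau)\ge\theta$. When $w=1$, we add at most $(3/\theta)^{2d^3}$ further
closed test sets, each of measure at least $1/2$. They are defined and used only
in the Appendix.

Call a letter $x$ \emph{exceptional} for a test set $\cG$ if $\psi^x$ is not
close to any point of $\cG$.

\begin{lemma}\label{lem:choice}
For large $\lambda$, the points $\psi^z$ can be chosen so that each test set has
at most $\Delta^4$ exceptional letters.
\end{lemma}

\begin{IEEEproof}
Draw the points independently from $\mu$. Fix a test set $\cG$ and a rotation
$g$. By Lemma~\ref{lem:conc}, the letters $(g,z)$ are exceptional independently,
each with probability at most
\[
\theta^{-1}e^{-d\theta^2w/4}\le\lambda^2e^{-4s}\le2^{-s-1}.
\]
The probability that at least $r$ of them are exceptional is at most
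$2^{sr}2^{-(s+1)r}=2^{-r}$. Since $\Delta\ge2^{2N}\ge d^2$, the number of pairs
$(\cG,g)$ is at most
\[
2^{2N}\big[(3\Delta/\theta)^{\Delta^2}+(3/\theta)^{2d^3}\big]\le2^{\Delta^3}.
\]
Take $r=\Delta^3+1$. With probability at least $1/2$, every pair has at most
$\Delta^3$ exceptional values of $z$. There are $2^{2N}\le\Delta$ rotations,
which gives the claim.
\end{IEEEproof}

From now on, we fix such a choice. Call a random Source letter $X$
\emph{spread} if $\Pr\{X=x\}\le\Delta^{-6}$ for every $x$.

\medskip
\textbf{Entropy at the Relay}.
Lemma~\ref{lem:choice} lets us perturb the states so as to pass any one test. A
minimax argument, like the one in the dense model theorem \cite{RTTV}, gives a
single perturbation that passes all of them on average.

\begin{lemma}\label{lem:model}
If $X$ is spread, there is a random point $\phi\in\Omega$, jointly distributed
with $X$ and always close to $\psi^X$, such that
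\[
\EE\hat\phi^{\otimes j}\le(1+4\theta)\frac{P_j}{D_j}
\qquad\text{for }1\le j\le K .
\]
\end{lemma}

\begin{IEEEproof}
Let $\mathcal C$ consist of the states $\sum_x\Pr\{X=x\}\,\sigma_x$, where
$\sigma_x$ is a convex combination of states $\hat\phi^{\otimes K}$ with $\phi$
close to $\psi^x$. This set is convex and compact. Each of its elements equals
$\EE\hat\phi^{\otimes K}$ for a random $\phi$ that is always close to $\psi^X$.

Given a density operator $\tau'$, let $\tau$ be a nearest point of the net.
Choose $\phi^x\in\cG_\tau$ close to $\psi^x$ if $x$ is not exceptional, and put
$\phi^x=\psi^x$ otherwise. The exceptional letters have total probability at
most $\Delta^{-2}$. The resulting state $\sigma\in\mathcal C$ obeys
\[
\Tr\tau'\sigma\le\frac\theta\Delta+\frac1{(1-\theta)D_K}+\frac1{\Delta^2}
\le\frac{1+4\theta}{D_K},
\]
where we used $D_K\le\Delta$ and $1/\Delta\le\theta\le1/2$. By the minimax
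theorem, a single $\sigma\in\mathcal C$ satisfies this bound for every $\tau'$.
It is supported on the range of $P_K$, so $\sigma\le(1+4\theta)P_K/D_K$. Tracing
out $K-j$ copies and using \eqref{eq:sym} completes the proof.
\end{IEEEproof}

The next lemma shows that, among all ways of correlating spread letters,
repetition nearly minimizes the Relay's entropy.

\begin{lemma}\label{lem:entropy}
Let $1\le j\le K$, and let $X[1],\dots,X[j]$ be spread letters with any joint
distribution. Then
\[
H(B_1^j)\ge jN-w\log j!-O(jw/\lambda).
\]
\end{lemma}

\begin{IEEEproof}
Given the letters, draw $\phi[1],\dots,\phi[j]$ independently, using for
$\phi[i]$ the conditional distribution that Lemma~\ref{lem:model} supplies for
$X[i]$. Put $\sigma=\EE\bigotimes_i\hat\phi[i]$, and let $(\phi'[i])_i$ be an
independent copy of $(\phi[i])_i$. H\"older's inequality gives
\begin{align*}
\Tr\sigma^2&=\EE\prod_{i=1}^j\big|\langle\phi[i]\,|\,\phi'[i]\rangle\big|^2
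\le\prod_{i=1}^j\Big(\EE\big|\langle\phi[i]\,|\,\phi'[i]\rangle\big|^{2j}\Big)^{1/j}\\
&=\prod_{i=1}^j\Big(\Tr\big[(\EE\hat\phi[i]^{\otimes j})^2\big]\Big)^{1/j}
\le\frac{1+4\theta}{D_j}.
\end{align*}
By \eqref{eq:sym}, $H(\sigma)\ge jN-w\log j!-\log(1+4\theta)$. Each $\phi[i]$ is
close to $\psi^{X[i]}$, so Lemma~\ref{lem:cont} applies with $n=jw$. It gives
$H(B_1^j)\ge H(\sigma)-jw[h(3\theta)+6\theta\lambda]$. Since
$\theta=\lambda^{-2}$, the losses add up to $O(jw/\lambda)$.
\end{IEEEproof}

\medskip
\textbf{Comparison of the two receivers}.
We claim that for $k\le K$, every distribution of $X^k$ satisfies
\begin{equation}\label{eq:compare}
I(X^k;Y^k)-H(B_1^k)\le w\log k!+O(kw/\lambda).
\end{equation}
Call a value $x$ \emph{heavy} at position $i$ if $\Pr\{X[i]=x\}>\Delta^{-8}$.
Each position has at most $\Delta^8$ heavy values. Let $A$ be the random set of
positions $i$ at which $X[i]$ is not heavy. We compare both terms in
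\eqref{eq:compare} with $N\,\EE|A|$.

\paragraph{The Destination}
Write $X[i]=(G[i],Z[i])$. Conditioning on whether $i\in A$ gives
$H(Z[i])\le1+8\log\Delta+s\Pr\{i\in A\}$. The erasure channel is memoryless, so
\eqref{eq:param} yields
\begin{equation}\label{eq:upY}
I(X^k;Y^k)\le\sum_{i=1}^k t\,H(Z[i])\le N\,\EE|A|+O(kw/\lambda).
\end{equation}

\paragraph{The Relay}
Suppose that $\Pr\{A=a\}\ge\Delta^{-2}$. Conditioned on $A=a$, every letter
$X[i]$ with $i\in a$ is spread. The conditional state of $B_1^k$ is separable,
so discarding the other positions does not increase its entropy.
Lemma~\ref{lem:entropy} then gives
\[
H(B_1^k|A=a)\ge N|a|-w\log k!-O(kw/\lambda),
\]
which also holds trivially if $a$ is empty. The remaining values of $A$ have
total probability at most $2^k\Delta^{-2}\le1/\Delta$. They contribute at most
$kN/\Delta\le kw/\lambda$ to $N\,\EE|A|$. By concavity of the entropy,
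\begin{equation}\label{eq:lowB}
H(B_1^k)\ge N\,\EE|A|-w\log k!-O(kw/\lambda).
\end{equation}
Subtracting \eqref{eq:lowB} from \eqref{eq:upY} proves \eqref{eq:compare}.

\medskip
\textbf{Proof conclusion}.
For any $p(u,x^k,x_1^k)$, the second term of the minimum in \eqref{eq:Rk} equals
\[
H(B_1^k|X_1^k)+\big[I(X^k;Y^k|UX_1^k)-H(B_1^k|UX_1^k)\big].
\]
The first entropy is at most $kN$. We bound the bracket by applying
\eqref{eq:compare} for each value of $(U,X_1^k)$. Therefore
\[
R_k\le N+\frac wk\log k!+O(w/\lambda),
\]
which proves \eqref{eq:main}. The statement of Theorem~\ref{thm:main} about
measurements is proved in the Appendix. \hfill$\blacksquare$

\section{Discussion}\label{sec:disc}

For classical outputs, the partial decode-forward formula gives the best rate of
partial decode-forward codes. For quantum outputs, we have shown that it
determines this rate only to within a factor of two, and that the factor is
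sharp. The examples use no entanglement in the signals: the Relay receives
product states, and the Destination receives classical data.

One open question is how quickly the factor two can be approached. By
Theorem~\ref{thm:limit} and Corollary~\ref{cor}, the supremum of $R_k/R_1$ lies
between $2-O(\log\log k/\log k)$ and $2-1/k$. Another is to replace the random
points of Lemma~\ref{lem:choice} by an explicit family for which \eqref{eq:main}
still holds.

\appendix

\subsection{Limits on partial decode-forward}

In this section, we prove Theorem~\ref{thm:limit}.

\medskip
\textbf{The best rate of the codes}.
Applying \cite[Theorem~1]{SWV} to $k$ channel uses at a time gives
$\Cpdf\ge R_k$.

For the converse, take a code of rate $R$ with error probability at most
$\epsilon\le1/2$. Modify the experiment so that the Relay uses the true
$L_{j-1}$ in place of $\hat L_{j-1}$, both to transmit and to measure. This does
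not change the probability that all estimates are correct. Given the messages,
the blocks are now in a product state, and block $j$ depends only on $M_j$ and
$U_j\equiv(L_j,L_{j-1})$. We mark the systems of block $j$ by the subscript
$(j)$. Fano's inequality and the Holevo bound give
\begin{align*}
(1-\epsilon)\log|\mathcal L_j|-h(\epsilon)
&\le I(L_j;B^n_{1(j)}|L_{j-1})\le I(U_j;B^n_{1(j)}|X^n_{1(j)}),\\
(1-\epsilon)\log|\mathcal M_j|-h(\epsilon)
&\le I(M_j;B^n_{(j)}|U_j)=I(X^n_{(j)};B^n_{(j)}|U_jX^n_{1(j)}),\\
(1-\epsilon)\,nbR-h(\epsilon)
&\le\sum_jI(X^n_{(j)}X^n_{1(j)};B^n_{(j)}).
\end{align*}
The first line uses the fact that $X^n_{1(j)}$ is a function of $L_{j-1}$. In
the second, we reveal all other messages to the Destination. The third uses
subadditivity of the entropy.

Now evaluate \eqref{eq:Rk}, with $k=nb$, on the product over $j$ of the
distributions of $(U_j,X^n_{(j)},X^n_{1(j)})$. Both terms of the minimum are
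sums over the blocks, so $(1-\epsilon)R\le R_{nb}+2h(\epsilon)$. Letting
$\epsilon\to0$ gives $\Cpdf\le\sup_kR_k$.

\medskip
\textbf{The bound on $R_k$}.
Product distributions give $R_k\ge R_1$. For the upper bound, fix
$p(u,x^k,x_1^k)$ and an independent uniform position $Q$. Put
$(X,X_1)=(X[Q],X_1[Q])$ and $S=(U,X_1^k,Q)$, and note that $S$ determines $X_1$.
For one channel use with these inputs, define
\[
\alpha=I(XX_1;B),\quad\beta=I(X;B_1|X_1),\quad
\gamma=I(X;B|S),\quad\eta=I(X;B_1|S).
\]
Subadditivity and concavity of the entropy give
\[
I(X^kX_1^k;B^k)\le k\alpha,\qquad I(X^k;B_1^k|X_1^k)\le k\beta,\qquad
I(X^k;B^k|UX_1^k)\le k\gamma.
\]
Discarding all positions but one gives $I(X^k;B_1^k|UX_1^k)\ge\eta$. Moreover,
\begin{equation}\label{eq:chain}
I(U;B_1^k|X_1^k)=I(X^k;B_1^k|X_1^k)-I(X^k;B_1^k|UX_1^k).
\end{equation}
The rate of the chosen distribution is therefore at most
$\min\{\alpha,\beta+\gamma-\eta/k\}$.

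If $\alpha\le R_1$, we are done. Otherwise, the choices $U=S$ and $U=X$ in the
single-letter formula show that $\beta+\gamma-\eta\le R_1$ and $\beta\le R_1$.
We also have $\beta\le\log\dim B_1$. Finally, $\gamma\le R_1$, since $\gamma$ is
an average of single-letter rates with $U$ and $X_1$ constant. Hence
\[
\beta+\gamma-\frac\eta k
=\frac1k(\beta+\gamma-\eta)+\Big(1-\frac1k\Big)(\beta+\gamma)
\le R_1+\Big(1-\frac1k\Big)\min\{R_1,\log\dim B_1\}.
\]

\textbf{Classical outputs}.
If $B$ and $B_1$ are classical, enlarge $S$ to include the outputs $B_1[i]$ for
$i<Q$ and $B[i]$ for $i>Q$, and define $\gamma,\eta$ with this $S$. Replacing
$B[i]$ by $B_1[i]$ one position at a time gives the telescoping identity
\cite{CK}
\[
I(X^k;B^k|UX_1^k)-I(X^k;B_1^k|UX_1^k)=k(\gamma-\eta).
\]
By \eqref{eq:chain}, the rate is now at most $\min\{\alpha,\beta+\gamma-\eta\}$.
This is the single-letter rate for $U=S$, so $R_k=R_1$. \hfill$\blacksquare$

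\subsection{Measuring at the Relay}

In this section, we prove the last statement of Theorem~\ref{thm:main}. Here
$w=1$ and $N=\lambda$.

\medskip
\textbf{Test sets}.
The isometries $\CC^d\to\CC^{d^2}$ have a $\theta$-net in operator norm,
consisting of at most $(3/\theta)^{2d^3}$ isometries. For $V$ in this net, let
$q(y)=\|V^\dagger\ket y\|^2/d$. This is a probability distribution. Define
\[
\cG_V\equiv\Big\{\phi\in\Omega:\
\sum_{y:\,q(y)>0}\frac{|\langle y|V|\phi\rangle|^4}{q(y)}\le4\Big\}.
\]
By \eqref{eq:sym} with $j=2$, the sum has mean $2d/(d+1)<2$. Thus
$\mu(\cG_V)\ge1/2$. These are the additional test sets of
Section~\ref{sec:conv}.

\medskip
\textbf{Information bound}.
Since $X_1$ is independent of $X$, and $Y$ and $Y_1$ are independent given $X$,
\[
I(X;BY_1|X_1)=I(X;YY_1)\le I(X;Y)+I(X;Y_1).
\]
By Davies' theorem \cite{Davies}, the last term is maximized by a rank-one
measurement with at most $d^2$ outcomes. Write it as an isometry $V_0$ followed
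by a measurement in the standard basis. Choose $V$ in the net with
$\|V-V_0\|\le\theta$. Let $\mathcal E$ be the event that $X$ is not exceptional
for $\cG_V$, and let $a=\Pr\mathcal E$. Lemma~\ref{lem:choice},
\eqref{eq:param} and the Holevo bound give
\begin{align*}
I(X;Y)&\le t(1+4\log\Delta+as)\le aN+O(1/\lambda),\\
I(X;Y_1)&\le1+(1-a)N+a\,I(X;Y_1|\mathcal E).
\end{align*}

For each non-exceptional $x$, choose $\phi^x\in\cG_V$ close to $\psi^x$, and put
$p_x(y)=|\langle y|V|\phi^x\rangle|^2$. By Jensen's inequality, the relative
entropy of $p_x$ with respect to $q$ is at most
$\log\sum_yp_x(y)^2/q(y)\le2$. The channel $x\mapsto p_x$ therefore carries at
most two bits.

Since $\|V_0\psi^x-V\phi^x\|\le2\theta$, the true distribution of $Y_1$ given
$x$ is within total variation distance $2\theta$ of $p_x$. We apply the
continuity bound for Shannon entropy to the output entropy and to the
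conditional entropy, and obtain
\[
I(X;Y_1|\mathcal E)\le2+2(2\theta\log d^2+1)=4+8/\lambda .
\]
Altogether, $I(X;BY_1|X_1)\le N+5+O(1/\lambda)$, which is at most $N+6$ for
large $\lambda$. \hfill$\blacksquare$

\end{document}
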